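# Minimax Deconfounding of Smooth Densities via Branched Flows and Sparse Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

A deconfounding flow converts draws from an observational outcome distribution into draws from a counterfactual one. Such flows are expected to be easier to learn than a generator built from scratch, especially when they have minimal energy. We determine how much easier they are in a nonparametric model. Outcomes lie on the torus $\mathbb T^p$, $p\ge3$, and have conditional densities that are Lipschitz, bounded below, and of Sobolev smoothness $s>1$. The stabilized inverse-propensity weights are known and lie within a sufficiently small $\epsilon$ of one.

With $h\asymp n^{-1/(2s+p)}$, generation from scratch has minimax $W_1$ error of order $\rho=h^{s+1}$. For a transport applied to a fresh observational draw, we prove that the minimax error has order $\epsilon\rho$ for unrestricted randomized transports, $\min\{1,\epsilon/h\}\rho$ for transports with energy of the minimal order $\epsilon^2$, and
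$$\min\{1,\ \epsilon^{1-1/p}\log(1+\epsilon^{1/p}/h)\}\,\rho$$
for maps with a fixed Lipschitz bound $L\ge2$. Thus minimizing energy forfeits the whole gain in rate once $\epsilon\ge h$. The Lipschitz rate is attained by routing the correction through a branching network of thin channels. We also determine the full trade-off between energy and accuracy, and give doubly robust upper bounds for estimated weights.

## 1 Introduction

Counterfactual generation asks for samples from the law $\mathbb P_{Y(a)}$ of an outcome under an intervention, given only confounded data. Most methods learn this law from a fixed noise distribution (Melnychuk et al., 2023; Luedtke and Fukumizu, 2025). Dance et al. (2026) proposed to start from the observational law $\mathbb P_{Y\mid a}$ and learn a *deconfounding flow* to $\mathbb P_{Y(a)}$. They showed that the two laws are close under weak confounding and share every confounder-invariant feature. They argued that the transport should therefore be easy to estimate, and recommended targeting the flow of minimal energy.

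Their guarantees concern the gradient of a training loss, so two basic questions remain. How much accuracy does an observational source buy? Which transports obtain that gain?

We answer both questions, up to constants, for smooth densities on a torus. The source contains fine structure that $n$ samples cannot resolve, and the target contains nearly the same structure. A fresh source draw reproduces this structure for free, provided that it stays in place. Moving it farther than the resolution $h$ carries the structure to the wrong location. The error is therefore governed by *how much mass moves farther than $h$*. Quadratic energy rewards the opposite behavior, because it is cheapest to move everything a little.

Our contributions, under Assumption 3.1 below, are as follows.

1. We show that an observational source improves the minimax rate by exactly the confounding strength $\epsilon$. The lower bound holds even if the difference of the two densities is known and all but one outcome coordinate is confounder-invariant.
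2. We determine the minimax rate under each energy budget above a constant multiple of $\epsilon^2$. Between two extreme regimes, the error is inversely proportional to the budget.
3. We determine the minimax rate for maps with a fixed Lipschitz bound, including its logarithmic factor. Its exponent $1-1/p$ is the critical exponent of branched transport.
4. We construct estimators attaining these rates. With estimated weights they incur an additional parametric term and a doubly robust remainder.

## 2 Background and Related Work

We write $\mathbb T^p=\mathbb R^p/\mathbb Z^p$, $|y-y'|$ for geodesic distance, and $|U|$ for Lebesgue measure. Densities are identified with measures. For a signed measure $m$ of total mass zero, let $\|m\|_*=\sup\{\int\varphi\,dm:\operatorname{Lip}\varphi\le1\}$, so that $W_1(\mu,\nu)=\|\mu-\nu\|_*$. For a function $g$ with Fourier coefficients $g_\xi$, let $\|g\|_{\dot H^r}^2=\sum_{\xi\ne0}|\xi|^{2r}|g_\xi|^2$.

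### 2.1 Counterfactual Distributions and Editors

We observe $n$ independent copies of $(X,A,Y)\sim\mathbb P$. The treatment space is finite, the covariate space is standard Borel, and each has at least two points. Fix an arm $a$, let $\pi_a(x)=\mathbb P(A=a\mid X=x)$, and let $q_x$ be the density of $Y$ given $X=x,A=a$. The stabilized weight is $w(x)=\mathbb P(A=a)/\pi_a(x)$. Writing $\mathbb E_a$ for expectation given $A=a$, define
$$\mu=\mathbb E_a[q_X],\qquad \nu=\mathbb E_a[w(X)q_X],\qquad \Delta=\nu-\mu .$$
Then $\mu=\mathbb P_{Y\mid a}$. Under consistency, exchangeability and positivity, $\nu=\mathbb P_{Y(a)}$.

An *editor* is a Markov kernel $K$ on the outcome space. Applied to a fresh draw from $\mu$, it produces the law $\mu K=\int K(y,\cdot)\,\mu(dy)$. Its error is $W_1(\mu K,\nu)$, and its energy is
$$\operatorname{En}(K)=\iint|y-y'|^2K(y,dy')\,\mu(dy).$$
A map $T$ is the editor $K(y,\cdot)=\delta_{T(y)}$, with output law $T_\#\mu$. The kinetic energy of a flow is at least the energy of its time-one map.

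A *generator* is an editor that ignores its input. A flow started from noise is a generator. So is a flow started from resampled training outcomes, because its output law is determined by the training data.

### 2.2 Existing Guarantees

**Counterfactual generation.** Kennedy et al. (2023) developed semiparametric estimators of counterfactual densities. Luedtke and Fukumizu (2025) gave conditions under which doubly robust generators are minimax optimal. Dance et al. (2026) introduced deconfounding flows. Guan et al. (2026) proved end-to-end upper bounds for a stochastic version started from the smoothed empirical source, and showed that short displacements reduce discretization error. These results do not establish a minimax gain from the observational source.

**Transport estimation.** The $W_1$ rate $n^{-(s+1)/(2s+p)}$ for smooth densities is known (Liang, 2021; Niles-Weed and Berthet, 2022). Optimal transport maps have their own minimax theory (Hütter and Rigollet, 2021; Manole et al., 2024), and a recent preprint treats near-identity velocities in $L^2$ (arXiv:2612.34155). Our loss is the feasibility gap of Nietert and Goldfeld (2025).

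Closest in spirit, Balakrishnan (2026) shows that with a *known* source and stable optimal maps, learning any valid transport is as hard as learning the optimal one. In our problem the source is unknown and shares its unknown part with the target. This produces a separation even for smooth densities bounded below.

**Branched transport.** Concave distance costs leave shared mass in place (Gangbo and McCann, 1996). Costs that are concave in the transported mass produce trees (Xia, 2003; Maddalena et al., 2003). At the critical exponent $1-1/p$, Lebesgue measure cannot be irrigated at finite cost (Devillanova and Solimini, 2007), and discrete approximations incur a logarithm (Bethuel, 2020). We borrow the dyadic tree from this literature. Here no branching cost is imposed: the exponent arises from statistical error together with Lipschitz continuity.

## 3 The Statistical Value of an Observational Source

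### 3.1 Minimax Rates Under Weak Confounding

Fix $p\ge3$, $s>1$ and $M>0$. Let $\mathcal F$ be the set of probability densities $q$ on $\mathbb T^p$ with $q\ge1/2$, $\operatorname{Lip}q\le M$ and $\|q\|_{\dot H^s}\le M$.

**Assumption 3.1 (The model $\mathcal P_\epsilon$).** $\mathbb P(A=a)\ge1/4$, and for every $x$ we have $q_x\in\mathcal F$ and $|w(x)-1|\le\epsilon$.

Unless stated otherwise, constants depend only on $(p,s,M)$. Put
$$h=\lceil n^{1/(2s+p)}\rceil^{-1},\qquad \rho=h^{s+1},\qquad \Theta=\min\Big\{1,\ \epsilon^{1-1/p}\log\Big(1+\frac{\epsilon^{1/p}}h\Big)\Big\}.$$
An estimator $\hat K$ may use the data, the function $w$, the model parameters and independent randomness. We consider
$$\inf_{\hat K}\ \sup_{\mathbb P\in\mathcal P_\epsilon}\mathbb E\,W_1(\mu\hat K,\nu)$$
with the infimum taken over four classes:

- $\mathcal R_{\rm gen}$: generators;
- $\mathcal R_{\rm all}$: all editors;
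- $\mathcal R_{\rm en}(\Lambda)$: estimators with $\mathbb E\operatorname{En}(\hat K)\le\Lambda\epsilon^2$ for every $\mathbb P\in\mathcal P_\epsilon$;
- $\mathcal R_{\rm Lip}(L)$: $L$-Lipschitz maps.

**Theorem 3.2 (Minimax Deconfounding).** *There are $\epsilon_0,n_0,\Lambda_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $n\ge n_0$, $\Lambda\ge\Lambda_0$ and $L\ge2$:*

1. $\mathcal R_{\rm gen}\asymp\rho$;
2. $\mathcal R_{\rm all}\asymp\epsilon\rho$;
3. $\mathcal R_{\rm en}(\Lambda)\asymp\max\{\epsilon,\ \min(1/\Lambda,\ \epsilon/h)\}\,\rho$;
4. $L^{-p}\Theta\rho\lesssim\mathcal R_{\rm Lip}(L)\lesssim\Theta\rho$.

*The upper bound in part 4 is attained by the time-one map of a velocity field with Lipschitz constant at most $\log2$.*

Part 1 is the classical rate and serves as the benchmark. By part 2, the sample size needed to reach error $t\epsilon$, for a fixed small $t$, does not depend on $\epsilon$. For generators it grows like $\epsilon^{-(2s+p)/(s+1)}$.

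Throughout the model $W_2^2(\mu,\nu)\le\Lambda_0\epsilon^2$. Hence part 3, with constant $\Lambda$, covers every estimator whose expected energy is within a constant factor of the optimal transport cost. When $\epsilon\ge h$, no such estimator improves on the rate of generation from scratch.

Part 4 applies to all Lipschitz maps, whatever their architecture or training coupling. For example, when $\epsilon=\sqrt h$ the rates are:

| Generator | Energy $O(\epsilon^2)$ | Fixed Lipschitz bound | Any editor |
|---|---|---|---|
| $\rho$ | $\rho$ | $\epsilon^{1-1/p}(\log n)\,\rho$ | $\epsilon\rho$ |

The logarithm matters. If $\epsilon$ is fixed, then $\Theta=1$ for large $n$. Lipschitz maps then lose their $\epsilon$-dependent gain, while randomized editors keep theirs.

### 3.2 Moving Mass Costs Accuracy

All four lower bounds follow from one inequality. For an editor $K$, let $\gamma_K(dy,dy')=dy\,K(y,dy')$ and $\mathrm{Far}=\{(y,y'):|y-y'|>h\}$. Let $\Delta_0(y)=\kappa\epsilon\cos(2\pi y_1)$, where $\kappa>0$ is a small constant fixed in the proof. Define
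$$S(K)=\gamma_K(\mathrm{Far})+\frac1h\sup_{\operatorname{Lip}\varphi\le1}\Big\{\int\varphi\Delta_0-2\int_{\mathrm{Far}}|\varphi(y')-\varphi(y)|\,d\gamma_K\Big\}.\tag{1}$$
Both terms are nonnegative. The first is the mass moved farther than $h$. The second measures the part of the correction that these long moves cannot account for.

**Theorem 3.3 (Error Bounds Movement).** *For $n\ge n_0$ and $\epsilon\le1/2$, there are a prior on $\mathcal P_\epsilon$ and an event $G$, of probability at least $1/2$ under the joint law of the parameter and data, such that every estimator satisfies*
$$\mathbb E\,W_1(\mu\hat K,\nu)\gtrsim\rho\,\mathbb E\big[S(\hat K)\mathbf 1_G\big].$$
*Under this prior, $X$ is binary, the law of $(X,A)$ is fixed, $\Delta=\Delta_0$, and $(Y_2,\dots,Y_p)$ is independent of $X$ given $A=a$.*

Thus confounder invariance alone does not remove the dependence on the full dimension $p$.

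### 3.3 Lipschitz Maps Must Move More Mass

A randomized editor can move a small fraction of the mass at each location. A Lipschitz map that moves a point must also move its neighbors.

**Theorem 3.4 (Movement of Lipschitz Maps).** *Let $h\le1/64$, $L\ge2$, and let $T:\mathbb T^p\to\mathbb T^p$ be $L$-Lipschitz. For every $\eta\in(0,1]$,*
$$\big(L^p+\eta^p/\epsilon\big)\,S(T)\gtrsim\min\{1,\ \eta^{p-1}\log(1+\eta/h)\}.$$

The map need not be invertible or generated by a flow. Taking $\eta=\epsilon^{1/p}$ gives $S(T)\gtrsim L^{-p}\Theta$. Taking $\eta=L\epsilon^{1/p}$ and using Theorem 3.3 shows that $\mathcal R_{\rm Lip}(L)/\mathcal R_{\rm all}\to\infty$ whenever $n\to\infty$ and $L=o(\epsilon^{-1/p})$.

## 4 Rate-Optimal Debiased Editors

We estimate $\mu$ and $\Delta$ separately. We then transport $\hat\mu$ to $\hat\mu+\hat\Delta$ while moving little mass.

### 4.1 Debiased Estimation of the Correction

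Let $\hat w(x)\in[1-\epsilon,1+\epsilon]$ and $\hat q_x\in\mathcal F$ be nuisance estimates from an independent sample, on which we condition. When $w$ is known, take $\hat w=w$ and $\hat q_x\equiv1$. Let $N$ be the number of observations in arm $a$, and let $\Pi$ be the Fourier projection onto $|\xi|\le1/h$. Following augmented inverse-propensity weighting (Robins et al., 1994), set $\tilde\mu=N^{-1}\sum_{A_i=a}\Pi\delta_{Y_i}$ and
$$\tilde\Delta=\frac1N\sum_{A_i=a}(\hat w(X_i)-1)\,\Pi(\delta_{Y_i}-\hat q_{X_i})+\frac1n\sum_{i=1}^n\hat q_{X_i}-\frac1N\sum_{A_i=a}\hat q_{X_i}.\tag{2}$$
Let $\hat\mu$ and $\hat\Delta$ be measurable $\|\cdot\|_*$-nearest points to $\tilde\mu$ and $\tilde\Delta$ in the compact sets $\mathcal F$ and $\mathcal D=\{g:\int g=0,\ \operatorname{Lip}g\le M\epsilon\}$, respectively. If $N<n/8$, use $\hat\mu=1$ and $\hat\Delta=0$.

**Lemma 4.1 (Pilot Estimates).** *Uniformly over $\mathcal P_\epsilon$, we have $\mathbb E\|\hat\mu-\mu\|_*\lesssim\rho$ and $\mathbb E\|\hat\Delta-\Delta\|_*\lesssim\epsilon\rho+r_n$. Here $r_n=0$ for the known-weight choice, and in general*
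$$r_n=n^{-1/2}+\|\hat w-w\|_{L^2(\mathbb P_{X\mid a})}\,\|W_1(\hat q_X,q_X)\|_{L^2(\mathbb P_{X\mid a})}.$$

### 4.2 From Fluxes to Editors

The next lemma is a quantitative form of the construction of Moser (1965).

**Lemma 4.2 (Flow of a Flux).** *There is $c_0>0$ with the following property. Suppose $\hat\mu\in\mathcal F$, $\|g\|_\infty\le1/4$, $\operatorname{Lip}g\le M$, and $g=\operatorname{div}V$ with $\|V\|_\infty+\operatorname{Lip}V\le c_0$. Then $v_t=-V/(\hat\mu+tg)$ is $(\log2)$-Lipschitz for $t\in[0,1]$. Its time-one map $T$ is $2$-Lipschitz and satisfies*
$$T_\#\hat\mu=\hat\mu+g,\qquad |T(y)-y|\le8|V(y)|.$$

Put $e=\mu-\hat\mu$. Any editor with $\hat\mu K=\hat\mu+\hat\Delta$ satisfies
$$\mu K-\nu=(eK-e)+(\hat\Delta-\Delta).\tag{3}$$
The first term is the damage done to the unresolved structure. The following result bounds it by the amount of mass moved.

**Theorem 4.3 (Movement Bounds Error).** *Let $\mu,\hat\mu\in\mathcal F$, let $\tau$ be uniform on $\mathbb T^p$, and let $D:\mathbb T^p\to[0,\infty]$ be Borel. If $(T_\tau)$ is a measurable family of $2$-Lipschitz maps with $|T_\tau(y)-y|\le D(y-\tau)$, then*
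$$\mathbb E_\tau\|(T_\tau)_\#e-e\|_*\lesssim(\rho+\|e\|_*)\int\min\{1,D/h\}.$$

**Sparse edits.** With probability $1-\theta$, leave the input unchanged. With probability $\theta$, apply a flow from $\hat\mu$ to $\hat\mu+\hat\Delta/\theta$. This has energy $O(\epsilon^2/\theta)$, and varying $\theta$ attains parts 2 and 3 of Theorem 3.2.

### 4.3 Branched Flows

A cube of side $\ell$ must exchange mass of order $\epsilon\ell^p$ with its surroundings. A channel of width $r$, with a Lipschitz velocity that vanishes on its wall, carries mass of order $r^p$. Thus $r\asymp\epsilon^{1/p}\ell$, and the channel fills a fraction $\epsilon^{1-1/p}$ of the cube. We use one generation of channels at each dyadic scale, until their width reaches $h$. The next theorem makes this precise and prevents the gradients of the thin channels from accumulating across generations.

**Theorem 4.4 (Branched Flux).** *Let $k_0\ge3$ and $J\ge2$ be integers, and let $\eta=2^{-k_0}$. There are a Borel set $U$ and a Borel function $B\ge0$, depending only on $(p,\eta,J)$, with*
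$$|U|\lesssim\eta^{p-1}J,\qquad \int B\lesssim2^{-J},$$
*such that every mean-zero $g$ with $\operatorname{Lip}g\le\alpha$ equals $\operatorname{div}V$ for a field $V$, linear in $g$, that satisfies*
$$\|V\|_\infty+\operatorname{Lip}V\lesssim\alpha(\eta^{-p}+J),\qquad |V|\le\alpha B\ \text{ outside }U.$$

The estimator translates this network by a uniform random vector, drawn once at training time, and runs the flow of Lemma 4.2.

**Corollary 4.5 (Estimated Weights).** *Under the conditions of Theorem 3.2, suppose $w$ is unknown and nuisances as in Section 4.1 are available. Then all four upper bounds hold with an additional term $O(r_n)$. Each estimator remains rate-optimal in its class whenever $r_n$ is at most a constant times the corresponding rate.*

## 5 Conclusion

In the model studied here, a fresh observational draw reduces the minimax error by the confounding strength. Obtaining this gain requires leaving most outcomes almost unchanged. Randomized editors do so directly, and Lipschitz flows can do so in part by branching. Flows of near-minimal energy cannot once $\epsilon\ge h$.

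The results are worst-case statements for $W_1$ on a torus of fixed dimension. The estimators use the values of $(\epsilon,s,M)$, and we have not determined the sharp dependence on a growing Lipschitz bound. We do not model network capacity, optimization or time discretization, so the results are compatible with the practical benefits of optimal-transport couplings reported by Dance et al. (2026) and Guan et al. (2026). They suggest studying training penalties based on $\min\{|y-y'|,h\}$.

## A Mathematical Appendix

We take $n_0$ large enough that $h\le1/64$, and use three standard facts.

- A Lipschitz function has zero gradient almost everywhere on its zero set. Hence a finite sum of $b$-Lipschitz functions, at most $k$ of which are nonzero at any point, is $kb$-Lipschitz.
- Any family of balls of bounded radii has a disjoint subfamily whose fivefold enlargements cover its union (Heinonen, 2001, Theorem 1.2).
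- For a bounded velocity field that is uniformly Lipschitz in space, a weakly continuous probability solution of the continuity equation is the pushforward of its initial value by the flow (Ambrosio et al., 2005, Section 8.1).

### A.1 Technical Lemmas

#### A.1.1 Lemmas for Section 3

Fix a smooth $\chi\ge0$ supported in $[-1,1]^p$ whose integer translates sum to one. Fix a smooth $\zeta$ with values in $[0,1]$, equal to one on $[-2,2]^p$ and supported in $(-3,3)^p$.

For $z$ in the grid $(h\mathbb Z)^p/\mathbb Z^p$, let $B_z=z+(-3h,3h)^p$, with local coordinate $t=(y-z)/h$. Define
$$\psi_{z,0}=\chi(t),\qquad \psi_{z,k}=t_k\chi(t)\quad(1\le k\le p),\qquad \psi_{z,p+1}=|t|^2\chi(t).$$
There are $I=(p+2)h^{-p}$ indices $j=(z,k)$. For each one, define the seminorm
$$\|m\|_j=\sup\Big\{\int f\,dm:\operatorname{Lip}f\le1,\ f=0\text{ outside }B_z\Big\}.$$
The boxes have bounded overlap. Summing nearly optimal test functions therefore gives, for $m$ of total mass zero,
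$$\sum_j\|m\|_j\lesssim\|m\|_*.\tag{4}$$
Put $\Gamma(K)=\sum_j\|\psi_jK-\psi_j\|_j$, and let $\mathrm{Near}$ be the complement of $\mathrm{Far}$.

**Lemma A.1 (Local Tests Detect Movement).** *For every editor $K$ and every $1$-Lipschitz $\varphi$,*
$$\gamma_K(\mathrm{Far})\lesssim\frac{\Gamma(K)}h,\qquad \sum_j\Big|\int_{\mathrm{Near}}\psi_j(y)\big(\varphi(y')-\varphi(y)\big)\,d\gamma_K\Big|\lesssim\Gamma(K).$$

*Proof.* For bounded $f$ we have $\int f\,d(\psi_jK-\psi_j)=\int\psi_j(y)(f(y')-f(y))\,d\gamma_K$. Fix $z$ and set
$$f_0=\zeta(t)(|t|^2-1),\qquad f_k=-2\zeta(t)t_k,\qquad f_{p+1}=\zeta(t).$$
These functions vanish outside $B_z$ and are $O(1/h)$-Lipschitz. If $t'$ is the local coordinate of $y'$, then
$$\sum_{k=0}^{p+1}\psi_{z,k}(y)\big(f_k(y')-f_k(y)\big)=\chi(t)\big[1+\zeta(t')(|t'-t|^2-1)\big],$$
where the bracket equals one for $y'\notin B_z$. The bracket is nonnegative, and it is at least one on $\mathrm{Far}$. Integrating and summing over $z$ proves the first bound.

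For the second, take $f=\zeta(t)(\varphi-\varphi(z))$. This function is $O(1)$-Lipschitz and bounded by $O(h)$. If $\psi_j(y)\ne0$ and $(y,y')\in\mathrm{Near}$, then $f(y')-f(y)=\varphi(y')-\varphi(y)$. The $j$th summand is thus at most
$$C\|\psi_jK-\psi_j\|_j+Ch\int_{\mathrm{Far}}|\psi_j(y)|\,d\gamma_K.$$
Sum over $j$ and apply the first bound. ∎

**Lemma A.2 (Anti-concentration).** *Let $Z$ have a positive $C^2$ density $\omega$ on $[b_1,b_2]$, with $(\log\omega)''\ge-C_0$ for some $C_0\ge0$. For every seminorm and all vectors $u,v$,*
$$\mathbb E\|u+Zv\|\ge\tfrac18e^{-C_0/2}\,\|v\|\,\Pr(b_1+2\le Z\le b_2-2).$$

*Proof.* For $t\in[b_1+1,b_2-1]$ and $0\le r\le1$,
$$\omega(t+r)+\omega(t-r)\ge2\sqrt{\omega(t+r)\omega(t-r)}\ge2\omega(t)e^{-C_0/2}.$$
Integrating in $r$ gives $\omega(t)\le e^{C_0/2}/2$. Let $Z'$ be an independent copy of $Z$. Given any value of $Z$ in $[b_1+2,b_2-2]$, we have $|Z-Z'|\ge e^{-C_0/2}/2$ with probability at least $1/2$. Finally, $2\,\mathbb E\|u+Zv\|\ge\|v\|\,\mathbb E|Z-Z'|$ by the triangle inequality. ∎

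The next lemma uses a weighted length modeled on the quasihyperbolic metric (Gehring and Palka, 1976). Represent $y_1$ in $[-1/2,1/2)$, and let $E=\{|y_1|\le1/8\}$ and $F=\{|y_1|\ge1/4\}$.

**Lemma A.3 (Length Versus Volume).** *Let $R:\mathbb T^p\to[2h,\infty)$ be $\frac12$-Lipschitz, with $|\{R>2h\}|\le1/8$. Let $d(y)$ be the infimum of the arclength integral of $1/R$ over Lipschitz paths from $y$ to $F$. For every $\eta\in(0,1]$,*
$$|\{R>2h\}|+\eta^p\int_Ed\gtrsim\eta^{p-1}\log(1+\eta/h).$$

*Proof.* First suppose $\eta\ge64h$. Let $\mathcal L$ be the set of powers of two $\ell\le1/8$ with $\eta\ell>4h$. Then $\#\mathcal L\gtrsim\log(1+\eta/h)$. The set $E_0=E\cap\{R=2h\}$ has measure at least $1/8$. For $y\in E_0$ and $\ell\in\mathcal L$, define
$$Z_\ell(y)=\{z:|z-y|\le\ell,\ R(z)\ge\eta\ell\},\qquad I_\ell(y)=\{|z-y|:z\in Z_\ell(y)\}.$$
Every path from $y$ to $F$ reaches distance $1/8$ from $y$. The part of the path at distances in $(\ell/2,\ell)\setminus I_\ell(y)$ has length at least $\ell/2-|I_\ell(y)|$, and $R<\eta\ell$ there. These parts are disjoint for different $\ell$, so
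$$d(y)\ge\frac1\eta\sum_{\ell\in\mathcal L}\Big(\frac12-\frac{|I_\ell(y)|}\ell\Big).\tag{5}$$

On $Z_\ell(y)$ we have $R\le2h+\ell/2\le\ell$. Choose disjoint balls $B(z_i,R(z_i))$, centered in $Z_\ell(y)$, whose fivefold enlargements cover $Z_\ell(y)$. On the $i$th ball, $R$ lies between $R(z_i)/2$ and $3R(z_i)/2$. Therefore
$$|I_\ell(y)|\le10\sum_iR(z_i)\lesssim\int_{B(y,2\ell)}R^{1-p}\,\mathbf 1\{R\ge\eta\ell/2\}.$$
Integrate in $y$ and sum a geometric series. Since $\eta\ell/2>2h$,
$$\sum_{\ell\in\mathcal L}\int_{E_0}\frac{|I_\ell(y)|}\ell\,dy\lesssim\int\sum_{\ell\in\mathcal L}\Big(\frac\ell R\Big)^{p-1}\mathbf 1\{\ell\le2R/\eta\}\lesssim\eta^{1-p}|\{R>2h\}|.$$
Integrating (5) over $E_0$ and multiplying by $\eta^p$ proves the claim.

If $\eta<64h$, apply the result with $64h$ in place of $\eta$ and multiply by $(\eta/64h)^p\le1$. This gives the lower bound $c\eta^p/h\ge c\eta^{p-1}\log(1+\eta/h)$. ∎

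#### A.1.2 Lemmas for Section 4

The next construction is the classical coordinatewise solution of the divergence equation.

**Lemma A.4 (Solving the Divergence Equation).** *Let $g$ be Lipschitz with mean zero.*

1. *If $g$ is supported in a cube of side $r$ in $\mathbb R^p$, then $g=\operatorname{div}V$ for a field that vanishes outside the open cube, with $\|V\|_\infty\lesssim r^2\operatorname{Lip}g$ and $\operatorname{Lip}V\lesssim r\operatorname{Lip}g$.*
2. *If $g$ is defined on $\mathbb T^p$, then $g=\operatorname{div}V$ with $\|V\|_\infty+\operatorname{Lip}V\lesssim\operatorname{Lip}g$.*

*In both cases $V$ is linear in $g$.*

*Proof.* For part 1, rescale to the unit cube and fix a smooth density $b$ supported in $(0,1)$. Put
$$g_i(y)=b(y_1)\cdots b(y_i)\int g\,dy_1\cdots dy_i,$$
so that $g_0=g$ and $g_p=0$. The difference $g_{i-1}-g_i$ integrates to zero in $y_i$. Let $V_i$ be its primitive in $y_i$, starting from zero. Then $V$ vanishes on the boundary and $\operatorname{div}V=g$. The bounds follow from $\|g\|_\infty\lesssim\operatorname{Lip}g$. For part 2, take $b\equiv1$, which gives a periodic field. ∎

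**Proof of Lemma 4.1.** By convexity $\mu\in\mathcal F$, and $\Delta=\mathbb E_a[(w-1)q_X]\in\mathcal D$. Projection therefore at most doubles each error. The event $N<n/8$ has probability at most $e^{-n/32}$, and the two errors on it are $O(1)$ and $O(\epsilon)$. It is negligible.

Given the treatment indicators, the pairs in arm $a$ are i.i.d. The first term of (2) has mean $\Pi g^\circ$, where
$$g^\circ=\mathbb E_a[(\hat w-1)(q_X-\hat q_X)],\qquad \|g^\circ\|_{\dot H^s}\le2M\epsilon.$$
Each of its Fourier coefficients has variance at most $4\epsilon^2/N$. For $N\ge n/8$, its mean squared $\dot H^{-1}$ distance from $g^\circ$ is thus at most a constant times
$$\epsilon^2\Big(n^{-1}\sum_{0<|\xi|\le1/h}|\xi|^{-2}+h^{2s+2}\Big)\lesssim\epsilon^2\big(n^{-1}h^{2-p}+h^{2s+2}\big)\lesssim\epsilon^2\rho^2.$$
Here we used $p\ge3$. Since $\|\cdot\|_*\lesssim\|\cdot\|_{\dot H^{-1}}$, this term contributes $O(\epsilon\rho)$. The same calculation, without the factor $\epsilon$, handles $\tilde\mu$.

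The other two terms of (2) average uniformly bounded functions. Their difference estimates $\mathbb E_a[(w-1)\hat q_X]$ with expected $L^2$ error $O(n^{-1/2})$. The remaining bias is
$$g^\circ+\mathbb E_a[(w-1)\hat q_X]-\Delta=\mathbb E_a[(\hat w-w)(q_X-\hat q_X)].$$
Cauchy–Schwarz bounds its $\|\cdot\|_*$ norm by the product in $r_n$. If $\hat w=w$ and $\hat q_x\equiv1$, the bias vanishes and the last two terms of (2) cancel exactly. ∎

**Proof of Lemma 4.2.** The density $\hat\mu+tg$ is $2M$-Lipschitz and at least $1/4$. Hence $\operatorname{Lip}v_t\le4\operatorname{Lip}V+32M\|V\|_\infty\le\log2$ for small $c_0$. This density solves the continuity equation for $v_t$, which gives the pushforward identity. Grönwall's inequality gives $\operatorname{Lip}T\le2$ and $|T(y)-y|\le2\int_0^1|v_t(y)|\,dt\le8|V(y)|$. ∎

### A.2 Main Results

#### A.2.1 Proofs of the Lower-Bound Theorems

**Proof of Theorem 3.3.** We decompose the loss by coordinates, as in the method of Assouad (1983). An editor can choose where to move mass after seeing the data. We therefore use a continuous prior under which every coordinate remains uncertain.

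*Step 1: the prior.* Let $X\in\{-1,1\}$, with $\mathbb P(X=x)=(1+\epsilon x)/2$ and $\pi_a(x)=1/(2+2\epsilon x)$. Then $\mathbb P(A=a)=1/2$, $w(x)=1+\epsilon x$, and $X$ is uniform in arm $a$. Assign all other units to one other arm, with uniform outcomes.

Put $\lambda=\kappa h^s$ and $\bar\psi_j=\psi_j-\int\psi_j$. Define
$$\mu_\sigma=1+\lambda\sum_j\sigma_j\bar\psi_j,\qquad q_{\sigma,x}=\mu_\sigma+\kappa x\cos(2\pi y_1).$$
The source is $\mu_\sigma$ and the target is $\nu_\sigma=\mu_\sigma+\Delta_0$. Integrating out $y_1$ removes the dependence on $x$, which proves the invariance claim.

Let $\sigma$ be a standard Gaussian vector conditioned on the convex set
$$\mathcal C=\{\|\sigma\|_\infty\le h^{1-s},\ \|\sigma\|_2\le2\sqrt I\}.$$
On $\mathcal C$, bounded overlap gives $\|\mu_\sigma-1\|_\infty\lesssim\kappa h$ and $\operatorname{Lip}\mu_\sigma\lesssim\kappa$. For integers $0\le r\le\lceil s\rceil$, it also gives
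$$\Big\|\sum_j\sigma_j\psi_j\Big\|_{\dot H^r}\lesssim h^{p/2-r}\|\sigma\|_2\lesssim h^{-r}.$$
By interpolation, $\|\mu_\sigma\|_{\dot H^s}\lesssim\kappa$. Fix $\kappa\le1$ so small that $q_{\sigma,x}\in\mathcal F$ and $q_{\sigma,x}\le2$.

Let $N_z$ count the outcomes from arm $a$ that lie in $B_z$. Define
$$G=\{\|\sigma\|_\infty\le h^{1-s}-2,\quad \|\sigma\|_2\le2\sqrt I-2,\quad N_z\le4n(6h)^p\text{ for all }z\}.$$
Both $h^{1-s}$ and $nh^p$ grow polynomially in $1/h$. Gaussian and binomial tail bounds, with a union bound, give $\Pr(G)\to1$ uniformly in $\epsilon$.

*Step 2: two deterministic bounds.* Fix $K$ and $\sigma\in\mathcal C$. Since $1=\sum_z\psi_{z,0}$, both $1$ and $\mu_\sigma$ are linear combinations of the $\psi_j$ with bounded coefficients. For $1$-Lipschitz $\varphi$, Lemma A.1 gives
$$\begin{aligned}\int\varphi\Delta_0&\le W_1(\mu_\sigma K,\nu_\sigma)+\int\mu_\sigma(y)\big(\varphi(y')-\varphi(y)\big)\,d\gamma_K\\&\le W_1(\mu_\sigma K,\nu_\sigma)+C\Gamma(K)+2\int_{\mathrm{Far}}|\varphi(y')-\varphi(y)|\,d\gamma_K.\end{aligned}$$
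Together with the first bound of that lemma, this yields
$$hS(K)\lesssim\Gamma(K)+W_1(\mu_\sigma K,\nu_\sigma).\tag{6}$$
The same splitting, applied to the uniform density $1$, gives $\|1K-1\|_*\lesssim\Gamma(K)/h$. Since $|\int\psi_j|\lesssim h^p$, inequality (4) implies, for large $n$,
$$\sum_j\|\bar\psi_jK-\bar\psi_j\|_j\ge\Gamma(K)-Ch^{p-1}\Gamma(K)\ge\Gamma(K)/2.\tag{7}$$

*Step 3: posterior uncertainty.* Fix $j=(z,k)$. Let $\mathcal G_j$ be generated by the data, the estimator's randomness and all coordinates of $\sigma$ except $\sigma_j$. Given $\mathcal G_j$, the editor $\hat K$ is fixed. On the corresponding section of $\mathcal C$, the coordinate $\sigma_j$ has density
$$\omega(\sigma_j)\propto e^{-\sigma_j^2/2}\prod_{A_i=a}q_{\sigma,X_i}(Y_i).$$
If $N_z\le4n(6h)^p$, then
$$-(\log\omega)''\le1+4\lambda^2\sum_{A_i=a}\bar\psi_j(Y_i)^2\lesssim1+\lambda^2(N_z+nh^{2p})\lesssim1,$$
because $nh^{2s+p}\le1$.

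The signed measure $\mu_\sigma\hat K-\nu_\sigma$ is affine in $\sigma_j$, with slope $\lambda(\bar\psi_j\hat K-\bar\psi_j)$. On $G$, the coordinate $\sigma_j$ is at distance at least $2$ from the endpoints of its section. Lemma A.2 therefore gives
$$\mathbb E\big[\|\mu_\sigma\hat K-\nu_\sigma\|_j\mid\mathcal G_j\big]\gtrsim\lambda\,\|\bar\psi_j\hat K-\bar\psi_j\|_j\,\Pr(G\mid\mathcal G_j).$$
This also holds when $N_z>4n(6h)^p$, since the right side is then zero.

Take expectations, sum over $j$, and use (4) and (7). We obtain
$$\mathbb E\,W_1(\mu_\sigma\hat K,\nu_\sigma)\gtrsim\lambda\,\mathbb E[\Gamma(\hat K)\mathbf 1_G].$$
Since $\lambda\le1$ and $\lambda h=\kappa\rho$, inequality (6) completes the proof. ∎

**Proof of Theorem 3.4.** Write $S=S(T)$ and $D(y)=|T(y)-y|$. The function $D$ is $(L+1)$-Lipschitz, and $|\{D>h\}|\le S$. Define the $\frac12$-Lipschitz function
$$R(z)=\max\Big\{2h,\ \max_y\big(D(y)-|y-z|/2\big)\Big\}.$$
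The balls $B(y,2D(y))$ with $D(y)>2h$ cover $\{R>2h\}$. Choose a disjoint subfamily, with centers $y_i$, whose fivefold enlargements still cover it. The smaller balls $B(y_i,D(y_i)/(2L+2))$ are disjoint and lie in $\{D>h\}$. Hence
$$|\{R>2h\}|\lesssim\sum_iD(y_i)^p\lesssim L^pS.\tag{8}$$
If $|\{R>2h\}|>1/8$, the theorem follows.

Otherwise let $d$ be as in Lemma A.3 and put $\varphi=2hd$. Since $R\ge2h$, the function $\varphi$ is $1$-Lipschitz. Along a shortest geodesic from $y$ to $T(y)$ we have $R\ge D(y)/2$, so $|\varphi(T(y))-\varphi(y)|\le4h$.

Moreover, $\varphi=0$ on $F$, $\Delta_0\ge0$ outside $F$, and $\Delta_0\ge\kappa\epsilon/\sqrt2$ on $E$. Definition (1) gives
$$\sqrt2\,\kappa\epsilon h\int_Ed\le\int\varphi\Delta_0\le hS+8h\,|\{D>h\}|\le9hS.$$
Insert this bound and (8) into Lemma A.3. ∎

#### A.2.2 Proofs of the Upper-Bound Theorems

**Proof of Theorem 4.3.** Choose a smooth, even, compactly supported Fourier multiplier with values in $[0,1]$ that equals one on the unit ball. Let $k_h$ be the periodic convolution kernel of its rescaling to frequency $1/h$. Then $\|\nabla k_h\|_1\lesssim1/h$, so duality gives $\|k_h*e\|_1\lesssim\|e\|_*/h$. The Sobolev bound gives $\|e-k_h*e\|_1\lesssim h^s$. Consequently,
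$$h\|e\|_1\lesssim\rho+\|e\|_*.\tag{9}$$

Fix $\tau$ and a $1$-Lipschitz $\varphi$. The function $u=\varphi\circ T_\tau-\varphi$ is $3$-Lipschitz, and $|u(y)|\le D(y-\tau)$. Let $u_0$ be $u$ truncated to $[-h,h]$, and let $u_1=u-u_0$. Then $u_1$ is $3$-Lipschitz and vanishes outside $\Omega_\tau=\tau+\{D>h\}$.

Let $\gamma^*$ be a $W_1$-optimal coupling of $\mu$ and $\hat\mu$, and let $[y,y']$ be a measurable choice of shortest geodesic. Integrating the derivative of $u_1$ along these geodesics gives
$$\Big|\int ue\Big|\le\int|e(y)|\min\{h,D(y-\tau)\}\,dy+3\int\operatorname{length}\big([y,y']\cap\Omega_\tau\big)\,d\gamma^*.$$
The right side does not depend on $\varphi$. Its expectation over $\tau$ equals
$$h\|e\|_1\int\min\{1,D/h\}+3\|e\|_*\,|\{D>h\}|.$$
Now apply (9). ∎

**Proof of Theorem 4.4.**

*Step 1: the network.* Consider the half-open dyadic cubes $Q\subset[0,1)^p$ of levels $0,\dots,J$, with centers $c_Q$ and sides $\ell_Q$. If $Q$ has level less than $J$, join $c_Q$ to the center of each child by changing the coordinates one at a time. Call the union of these paths the *skeleton* of $Q$. Let the *channel* $U_Q$ be its open $\eta\ell_Q$-neighborhood in the maximum norm. The skeleton lies within $\ell_Q/4$ of $c_Q$ in this norm, so $U_Q\subset Q$.

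Call a cube of level $k$ *stopped* if at least one of the following holds:

- $k=J$;
- its parent is stopped;
- it meets $U_P$ for an ancestor $P$ of level at most $k-k_0+2$.

Call the other cubes *active*. The root is active. Call a stopped cube *terminal* if its parent is active. Terminal cubes are disjoint.

Let $U$ be the union, over all cubes $P$ of level less than $J$, of the closed $5\eta\ell_P$-neighborhoods of their skeletons. Each has volume $O(\eta^{p-1}|P|)$, so $|U|\lesssim\eta^{p-1}J$. A terminal cube of level less than $J$ meets some $U_P$ and has side at most $4\eta\ell_P$. It is therefore contained in $U$.

*Step 2: at most two active channels contain any point.* Suppose that distinct active cubes $P,Q$, of levels $k\le k'$, have intersecting channels. Then $P$ is an ancestor of $Q$, and $Q$ meets $U_P$. Since $Q$ is active, $k'\le k+k_0-3$. There are thus points $z,z'$ on the respective skeletons with
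$$|z-z'|_\infty<2\eta2^{-k}\le2^{-k'-2}.$$
At least $p-1$ coordinates of $z$ are multiples of $2^{-k-2}$. Every coordinate of $z'$ is at distance at least $2^{-k'-2}$ from the multiples of $2^{-k'}$. These facts are incompatible if $k'\ge k+2$. Hence $k'=k+1$, which proves the claim.

*Step 3: decomposition of $g$.* Fix a smooth density $\beta$ supported in $(-1,1)^p$, and write $\beta_{c,r}=r^{-p}\beta((\cdot-c)/r)$. Define the narrow and wide bumps
$$\beta_Q^-=\beta_{c_Q,\eta\ell_Q},\qquad \beta_Q^+=\beta_{c_Q,\ell_Q/2}.$$
At level $J$, the functions $\chi_Q=\chi((\cdot-c_Q)/\ell_Q)$ form a partition of unity on the torus. Put $m_Q=\int g\chi_Q$ at this level. At earlier levels, let $m_Q$ be the sum over the children. Since $\|g\|_\infty\lesssim\alpha$, we have $|m_Q|\lesssim\alpha|Q|$. The root has $m_Q=0$.

Write $Q^*$ for the parent of $Q$. Telescoping along the tree gives
$$\begin{aligned}g={}&\sum_{Q\text{ of level }J}(g\chi_Q-m_Q\beta_Q^+)+\sum_{Q:\ Q^*\text{ stopped}}m_Q(\beta_Q^+-\beta_{Q^*}^+)\\&+\sum_{Q\text{ terminal}}m_Q(\beta_Q^+-\beta_Q^-)+\sum_{Q:\ Q^*\text{ active}}m_Q(\beta_Q^--\beta_{Q^*}^-).\end{aligned}$$

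*Step 4: a flux for each of the four sums.*

(a) Apply Lemma A.4 on the concentric double of each level-$J$ cube. Each resulting field has size $O(\alpha2^{-J})$ and Lipschitz constant $O(\alpha)$. The doubles have bounded overlap, so the total obeys the same bounds.

(b) Apply Lemma A.4 on $Q^*$. Each field has Lipschitz constant $O(\alpha)$, and at most $2^pJ$ are nonzero at any point. The total has Lipschitz constant $O(\alpha J)$. It vanishes outside $U$, since each stopped parent lies in a terminal cube of level less than $J$.

(c) Write $\beta_Q^+-\beta_Q^-=\sum_r(\beta_{c_Q,2r}-\beta_{c_Q,r})$, where $r$ runs through $\eta\ell_Q,2\eta\ell_Q,4\eta\ell_Q,\dots,\ell_Q/4$. After multiplication by $m_Q$, Lemma A.4 gives for each $r$ a field on the cube of side $4r$ about $c_Q$. It has size $O(\alpha|Q|r^{1-p})$ and Lipschitz constant $O(\alpha|Q|r^{-p})$. Summing in $r$, and using that terminal cubes are disjoint, the total has Lipschitz constant $O(\alpha\eta^{-p})$. Only cubes of level $J$ contribute outside $U$.

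(d) Put $r=\eta\ell_{Q^*}$. For a segment from $c$ to $c+bu$, with $u$ a signed coordinate vector and $b>0$,
$$\beta_{c+bu,r}-\beta_{c,r}=\operatorname{div}\Big(-u\int_0^b\beta_{c+tu,r}\,dt\Big).$$
At any point, the integrand is nonzero on a set of $t$ of length at most $2r$. This field is therefore $O(r^{-p})$-Lipschitz. Use it on the $p$ segments from $c_{Q^*}$ to $c_Q$, and then apply Lemma A.4 to $\beta_{c_Q,r/2}-\beta_{c_Q,r}$. After multiplication by $m_Q$, the result is $O(\alpha\eta^{-p})$-Lipschitz and vanishes outside $U_{Q^*}$. By Step 2, the total obeys the same Lipschitz bound.

Let $V$ be the sum of all these fields. Then $\operatorname{div}V=g$ and $\operatorname{Lip}V\lesssim\alpha(\eta^{-p}+J)$. Each individual field vanishes somewhere, so its size is at most a constant times its Lipschitz constant. The same overlap counts therefore bound $\|V\|_\infty$.

Outside $U$, parts (a) and (c) give $|V|\le\alpha B$, where
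$$B(y)=C2^{-J}+C\sum_{Q\text{ of level }J}|Q|\sum_rr^{1-p}\,\mathbf 1\{|y-c_Q|_\infty\le2r\}.$$
Finally, $\int B\lesssim2^{-J}+\sum_Q|Q|\sum_rr\lesssim2^{-J}$. ∎

#### A.2.3 Proof of the Minimax Rates

**Proof of Theorem 3.2 and Corollary 4.5.**

*Lower bounds.* By Theorem 3.3, it suffices to bound $S$ from below.

For a generator, $y$ and $y'$ are independent under $\gamma_K$. Hence $S(K)\ge\gamma_K(\mathrm{Far})\ge1-(2h)^p$, which proves the lower bound in part 1.

For any editor, take $\varphi=\cos(2\pi y_1)/(2\pi)$ in (1). This gives
$$\epsilon\lesssim hS(K)+\int_{\mathrm{Far}}|y-y'|\,d\gamma_K.\tag{10}$$
The integral is $O(S(K))$. Thus $S(K)\gtrsim\epsilon$, which proves the lower bound in part 2.

Since $\mu\ge1/2$, Cauchy–Schwarz also bounds the integral in (10) by $\sqrt{2S(K)\operatorname{En}(K)}$. For an estimator with budget $\Lambda$, Markov's inequality shows that $G\cap\{\operatorname{En}(\hat K)\le4\Lambda\epsilon^2\}$ has probability at least $1/4$. On this event, (10) implies $S(\hat K)\gtrsim\min\{\epsilon/h,1/\Lambda\}$. Together with part 2, this proves the lower bound in part 3.

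The lower bound in part 4 follows from Theorem 3.4 with $\eta=\epsilon^{1/p}$. Withholding $w$ from the estimator cannot decrease any of these risks.

*Upper bound in part 1.* For small $\epsilon_0$, the function $\hat\mu+\hat\Delta$ is a probability density. By Lemma 4.1, sampling from it has risk $O(\rho+r_n)$.

*Upper bounds in parts 2 and 3.* Fix a large constant $C_1$, take $\epsilon_0\le1/C_1$, and let $\theta\in[C_1\epsilon,1]$. Apply Lemma A.4(2) and Lemma 4.2 to $g=\hat\Delta/\theta$. We obtain a $2$-Lipschitz map $T$ with
$$T_\#\hat\mu=\hat\mu+\hat\Delta/\theta,\qquad |T(y)-y|\le\sqrt{\Lambda_0}\,\epsilon/\theta,$$
where this inequality defines the constant $\Lambda_0$. The same construction with $(\mu,\Delta)$ and $\theta=1$ shows that $W_2^2(\mu,\nu)\le\Lambda_0\epsilon^2$.

The editor $\hat K(y,\cdot)=(1-\theta)\delta_y+\theta\delta_{T(y)}$ sends $\hat\mu$ to $\hat\mu+\hat\Delta$. Its energy is at most $\Lambda_0\epsilon^2/\theta$, and $e\hat K-e=\theta(T_\#e-e)$. By (3), Lemma 4.1, and Theorem 4.3 with constant $D$,
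$$\mathbb E\,W_1(\mu\hat K,\nu)\lesssim\big(\epsilon+\min\{\theta,\epsilon/h\}\big)\rho+r_n.\tag{11}$$
Take $\theta=C_1\epsilon$ for part 2, and $\theta=\max\{C_1\epsilon,\Lambda_0/\Lambda\}$ for part 3.

*Upper bound in part 4.* If $\Theta=1$ or $\epsilon^{1/p}<4h$, then $\Theta\gtrsim\min\{1,\epsilon/h\}\ge\epsilon$. The flow in (11) with $\theta=1$ suffices.

Otherwise, choose a power of two $\eta\in[C_2\epsilon^{1/p},2C_2\epsilon^{1/p})$, and set $J=\lceil\log_2(\epsilon^{1/p}/h)\rceil\ge2$. Then $\epsilon^{1-1/p}J\asymp\Theta<1$, so $\epsilon J\lesssim\epsilon^{1/p}$.

Draw $\tau$ uniformly and independently of the data. Apply Theorem 4.4 to $\hat\Delta(\cdot+\tau)$ with $\alpha=M\epsilon$, and translate the resulting field back. It satisfies $\operatorname{div}V=\hat\Delta$ and
$$\|V\|_\infty+\operatorname{Lip}V\lesssim C_2^{-p}+\epsilon^{1/p}.$$
Choose $C_2$ large and then $\epsilon_0$ small, so that $\eta\le1/8$ and Lemma 4.2 applies. The resulting flow $T_\tau$ satisfies the hypothesis of Theorem 4.3, with $D=\infty$ on $U$ and $D=8M\epsilon B$ elsewhere. Moreover,
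$$\int\min\{1,D/h\}\lesssim\eta^{p-1}J+\frac{\epsilon2^{-J}}h\lesssim\epsilon^{1-1/p}J\lesssim\Theta.$$
Since also $\epsilon\lesssim\Theta$, identity (3) and Lemma 4.1 give $\mathbb E\,W_1((T_\tau)_\#\mu,\nu)\lesssim\Theta\rho+r_n$.

When $w$ is known, $r_n=0$, which proves Theorem 3.2. Keeping $r_n$ proves Corollary 4.5. ∎
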